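# Incremental Greedy BFGS Can Stall: Nearly Tight Bounds on the Onset of Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental greedy BFGS (IGS) minimizes an average of $n$ smooth, strongly convex functions of $p$ variables at an explicit local superlinear rate. Its published guarantees require nearly exact initial Hessian approximations. We determine the cost of dropping this requirement, up to logarithms and powers of the condition number. Let $\rho$ be the initial distance to the solution in units of the Newton radius, and let the initial matrices overestimate the Hessians by a factor of at most $\eta$. For small $\rho$, we prove that cyclic IGS reaches its superlinear rate within $\tilde O(p+\rho^2p^2)$ passes. If $\rho^2\eta$ is also small, it converges at a dimension-free linear rate from the start. Conversely, once $\rho^2\min\{\eta,p\}$ exceeds a power of $\log p$, IGS can fail to halve the error for $\tilde\Omega(\rho^2p^2)$ passes, on a quadratic with $O(\log p)$ components and polylogarithmic condition number. On a separable quadratic with two components it can need $\rho p^{3/2}$ passes, while batch greedy BFGS terminates in $p+1$.

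## 1. Formulation and Context

We study the computation of

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^p}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

by methods that evaluate one component per iteration. Work is counted in *passes* of $n$ iterations, so a pass evaluates as many components as one batch step.

Incremental Newton [9] and quasi-Newton [7] methods store a quadratic model of each component and converge superlinearly near $x^*$. Gao, Koppel and Ribeiro [1] combined this architecture with the greedy updates of Rodomanov and Nesterov [10]. For the resulting method, IGS, they state the rate $(1-\frac1{p\kappa})^{k(k+1)/2}$, where $\kappa$ is the condition number and $k$ counts passes after an onset $k_0$. Lahoti et al. [3] proved such a rate for a variant with cheaper iterations, and Liu, Luo and Low [5] removed $\kappa$ from it with SR1 updates.

These guarantees assume both a good starting point and accurate initial Hessian approximations. The batch theory needs only the former. Greedy BFGS may start from a multiple of the identity, within a neighborhood whose radius shrinks like $1/p$ [10]; see also [4]. Globalized batch variants and their onset bounds are compared in [2].

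We ask how far the initialization of IGS can be relaxed. The answer is governed by its correction step, which inflates a stored matrix in proportion to the distance traveled. Components that select different coordinates can keep one another inflated for nearly $p^2$ passes, and inside a small neighborhood this is essentially the worst case. We are not aware of an earlier bound for IGS from crude initial matrices, or of a lower bound on its onset. Proofs are in the appendices.

## 2. Incremental Greedy BFGS

We restate the method of [1], indexing the matrices by iteration. Write $\|v\|_B^2=v^\top Bv$.

**Initialization:** Iteration $t\ge1$ visits the component $i_t\equiv t\pmod n$. Set $x^t=x^0$ for $t\le0$. Before iteration $t$, component $i_t$ stores the point $x^{t-n}$ and an approximation $B_t$ of $A_t=\nabla^2f_{i_t}(x^{t-n})$. Thus $B_1,\dots,B_n$ are the initial matrices. Put $R_t=B_t-A_t$.

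**Variable update:** Define

$$\phi_t(x)=f_{i_t}(x^{t-n})+\nabla f_{i_t}(x^{t-n})^\top(x-x^{t-n})+\tfrac12\|x-x^{t-n}\|_{B_t}^2 .$$

The iterate $x^t$ minimizes $m_t=\frac1n\sum_{l=t}^{t+n-1}\phi_l$. We denote the Hessian of $m_t$ by $\bar B_t$.

**Hessian approximation update:** Let $s_t=x^t-x^{t-n}$ and $d_t=\|s_t\|_{A_t}$. The correction step forms $\hat B=(1+C_Md_t)B_t$. With $A=A_{t+n}$, choose $j$ maximizing $\hat B_{jj}/A_{jj}$, breaking ties arbitrarily, and set

$$B_{t+n}=\hat B-\frac{\hat Be_je_j^\top\hat B}{\hat B_{jj}}+\frac{Ae_je_j^\top A}{A_{jj}}.\tag{2}$$

Batch greedy BFGS is the case $n=1$.

## 3. Convergence Analysis and Lower Bounds

We use the function class of [1] and a weaker condition on the initial matrices.

**Assumption 1** *Every $f_i$ satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ and has a $C_L$-Lipschitz Hessian, where $\mu,C_L>0$.*

**Assumption 2** *For some $\eta\ge1$, we have $A_t\preceq B_t\preceq\eta A_t$ for $t=1,\dots,n$.*

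The method uses the strong self-concordance constant $C_M=C_L/\mu^{3/2}$ of [10, Example 4.1]. Define

$$\kappa=\frac L\mu,\qquad\rho=\frac{C_L}\mu\|x^0-x^*\|,\qquad\ell=1+\lceil\log_2n\rceil .$$

By rescaling $f$ and $x$, we take $\mu=C_L=C_M=1$, so that $\rho=\|x^0-x^*\|$. The letters $c,C$ denote positive absolute constants.

**Lemma 1** ([10, Lemmas 2.2 and 2.4, Theorem 2.5]) *Let $A\succ0$ have condition number at most $\kappa$, let $A\preceq\hat B\preceq\eta'A$, and put $\sigma(B)=\operatorname{tr}(A^{-1}(B-A))$. The greedy update $B^+$ in (2) satisfies $A\preceq B^+\preceq\eta'A$ and*

$$\sigma(B^+)\le\sigma(\hat B)-\max_j\frac{(\hat B-A)_{jj}}{A_{jj}}\le\Big(1-\frac1{p\kappa}\Big)\sigma(\hat B).$$

We first show that accurate initial matrices are not needed for local convergence.

**Theorem 2** *Let Assumptions 1–2 hold, with $p\ge2$ and $\rho\le c\kappa^{-3/2}\ell^{-4}$.*

*(a) If $\rho\sqrt\eta\le c\kappa^{-5/2}\ell^{-4}$, then for every $k\ge0$ the iterates of pass $k+1$ satisfy*

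$$\|x^t-x^*\|\le2\sqrt\kappa\,\rho\exp\Big(-\frac{ck}{\kappa^2\ell^4\eta}\Big).$$

*(b) For every $\eta$ there is an integer*

$$k_0\le C\ell^4\big(\kappa^2p\log(p\kappa\eta\ell)+\kappa^5\rho^2p^2\big)$$

*such that, for every $k\ge0$, the iterates of pass $k_0+k$ satisfy $\|x^t-x^*\|\le(1-\frac1{p\kappa})^{k(k+1)/2}\rho/2$.*

Part (b) gives the rate of [1] on a neighborhood that depends on neither $p$ nor $\eta$. It covers the standard initialization $B_t=LI$. The next result shows that an onset superlinear in $p$ does occur, on problems that the batch method solves quickly.

**Theorem 3** *Let $4\le N\le q$ be integers with $4\mid N$, and suppose that $p=2(N+1)q$ is sufficiently large. Put $\kappa=\ln^4p$ and $\rho=\frac18\sqrt{(N+1)/q}$, and let $\eta\ge10^3q$. There is a separable quadratic instance with $n=2$ and diagonal initial matrices, satisfying Assumptions 1–2, on which IGS has error above $\rho/2$ for at least $\rho p^{3/2}$ passes. On the same $f$, batch greedy BFGS started from any diagonal matrix $B_1\succ\nabla^2f$ has $x^{p+1}=x^*$.*

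Here $\rho$ ranges from order $p^{-1/2}$ to order one. With logarithmically many components, the delay matches Theorem 2.

**Theorem 4** *Let $p$ be sufficiently large, $n=2\lceil\log_2p\rceil+2$ and $\kappa=n^{24}$. Suppose that $\rho\le1$ and $\rho^2\min\{\eta,p\}\ge n^{60}$. There is a quadratic instance satisfying Assumptions 1–2, with $\|x^0-x^*\|=\rho$, on which IGS has error at least $0.9\rho$ for at least $\rho^2p^2/n^{36}$ passes.*

Theorems 2 and 4 together locate a threshold.

**Corollary 5** *There is an absolute constant $a$ such that the following holds for large $p$, with $\Lambda=\log^ap$. Fix $0<\rho\le1/\Lambda$ and $1\le\eta\le p^{10}$. Let $\Pi$ be the worst-case number of passes that IGS needs to halve the error under Assumptions 1–2, over instances with $n\le p$ and $\kappa\le(2\lceil\log_2p\rceil+2)^{24}$. Then*

$$\begin{aligned}\Pi&\le\Lambda\min\{\eta,p\}&&\text{if }\rho^2\min\{\eta,p\}\le1/\Lambda,\\ \rho^2p^2/\Lambda\le\Pi&\le\Lambda\rho^2p^2&&\text{if }\rho^2\min\{\eta,p\}\ge\Lambda .\end{aligned}$$

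Thus, up to logarithms, the tolerance on the initial matrices can be relaxed to $\eta\approx\rho^{-2}$ while keeping a dimension-free rate, and no further. If $\eta$ is allowed to reach $p$, the largest radius that guarantees an onset of $\tilde O(p)$ passes is $\tilde\Theta(p^{-1/2})$.

The examples do not rely on an overestimate of $C_M$. Each has an uncoupled coordinate that stays at zero and has curvature one in some component. Add to that component a function $\psi$ of this coordinate, with $\psi(0)=\psi'(0)=0$ and $\psi''(v)=\min\{\max\{v,0\},1\}$. The run is unchanged, and $C_L=C_M=1$ become the smallest valid constants.

The powers of $\kappa$ and of the logarithms are not optimized, and the lower bounds are asymptotic in $p$. They use initial matrices that are not multiples of the identity. For $n=2$, a gap between the exponents $3/2$ and $2$ remains.

## Appendix A. Proof of Theorem 2

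We use the minimum of the aggregated model as a potential, as in Mairal's analysis of MISO [6]. The dyadic arguments here and in Lemma 8 follow the Rademacher–Menshov method; compare Oswald's logarithmic bound for Gauss–Seidel iterations [8].

Assumption 1 gives $A_t/(1+d_t)\preceq A_{t+n}\preceq(1+d_t)A_t$. By Lemma 1, $R_t\succeq0$ for all $t$. Put

$$\delta=2\sqrt\kappa\rho,\qquad\gamma=\frac1{16\ell^2},\qquad\lambda=\frac8\gamma,\qquad\Gamma=14\kappa(\ell+1)^2\lambda .$$

For small $c$, the hypothesis on $\rho$ gives $2\sqrt\kappa\delta\le\gamma$ and $\delta\Gamma\le1/6$. By Taylor's theorem,

$$\big|2\phi_t(x)-2f_{i_t}(x)-\|x-x^{t-n}\|_{R_t}^2\big|\le\tfrac13\|x-x^{t-n}\|^3.\tag{3}$$

Let $f^*=f(x^*)$, $V_0=2(f(x^0)-f^*)\le\delta^2/4$, and $V_t=2(m_t(x^t)-f^*)$ for $t\geq1$. Define

$$D_t=\|x^{t+1}-x^t\|_{\bar B_{t+1}}^2+\tfrac1n\|s_t\|_{R_t}^2+\tfrac1n\|s_t\|^3,$$

keeping only the first term for $t=0$ and setting $D_t=0$ for $t<0$. Evaluating $m_{t+1}$ at $x^t$ and using (3) gives

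$$D_t-\tfrac4{3n}\|s_t\|^3\le V_t-V_{t+1}\le D_t\qquad(t\ge0).\tag{4}$$

Write $D(a,b)=\sum_{a\le t<b}D_t$ and $P_b=D(b-n,b)$. For windows $[a,b]$ with $b\ge1$ and $b-a\le n$, put

$$X(a,b)=\|x^b-x^a\|_{\bar B_b}^2,\qquad Y(a,b)=\frac1n\sum_{a\le t<b}\|x^b-x^t\|_{B_{t+n}}^2 .$$

**Lemma 6** *If $x^0,\dots,x^{b-1}$ lie within $\delta$ of $x^*$, then $Y(b-n,b)\le\Gamma P_b$, and $\|x^b-x^t\|^2\le\Gamma P_b$ for $b-n\le t\le b$.*

**Proof.** The hypothesis also holds for all smaller $b$, so we may use it on every earlier window. Since $\frac1n\sum_{a\le t<b}B_{t+n}\preceq\bar B_b$, the triangle inequality gives, for $a\le a'\le b$,

$$\sqrt{Y(a,b)}\le\sqrt{Y(a,a')+Y(a',b)}+\sqrt{X(a',b)}.\tag{5}$$

Let $1\le a\le t<b$ and $v=x^a-x^t$. Then $\|v\|\le1$ and $d_t\le\gamma$. By (2), $R_{t+n}\preceq(1+d_t)B_t$, and hence $R_{t+n}-R_t\preceq\gamma R_{t+n}+\kappa I$.

Put $\alpha=\|v\|_{R_{t+n}}$ and $\beta=\min\{\alpha,\|v\|_{R_t}\}$. Since $\|v+s_t\|_{R_t}^2\ge\beta^2-2\beta\|s_t\|_{R_t}$, we have

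$$\alpha^2-\|v+s_t\|_{R_t}^2\le\gamma\alpha^2+\kappa\|v\|^2+2\alpha\|s_t\|_{R_t}.$$

Now use (3), Young's inequality and $\|v+s_t\|^3\le4\|v\|^3+4\|s_t\|^3$ to obtain

$$2(\phi_{t+n}-\phi_t)(x^a)\le2\gamma\|v\|_{B_{t+n}}^2+3\kappa\|v\|^2+\gamma^{-1}\big(\|s_t\|_{R_t}^2+\|s_t\|^3\big).$$

We have $X(a,b)=V_a-V_b+2(m_b-m_a)(x^a)$. Summing the last inequality over $t$ therefore gives

$$X(a,b)\le\frac2\gamma D(a,b)+4\gamma\big(X(a,b)+Y(a,b)\big)+\frac{3\kappa}n\sum_{a<t<b}X(a,t).\tag{6}$$

Call a window *short* if $a\ge1$ and $b-a\le1+n/(12\kappa)$. We claim that short windows satisfy

$$X\le\lambda D,\qquad Y\le(1+\lceil\log_2(b-a)\rceil)^2\lambda D .$$

For length one, $Y\le X\le D$. For a longer window, induction and (5) at the midpoint give the bound on $Y$. Then (6) gives $(1-4\gamma)X\le\frac34\lambda D$, which proves the claim.

Also $Y(a,1)\le X(a,1)=D_0$ for $a\le0$. Every window of length at most $n$ splits into at most $14\kappa$ pieces of these two kinds. The triangle inequality, (5) and Cauchy–Schwarz complete the proof. ∎

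**The iterates stay local.** Suppose that $x^0,\dots,x^{b-1}$ lie within $\delta$ of $x^*$. Lemma 6 gives $\|s_t\|^3\le2\delta\Gamma P_t$ for $t<b$. Summing (4) yields

$$V_a-V_b\ge D(a,b)-\tfrac12D(a-n,b)\qquad(0\le a\le b).\tag{7}$$

Replace each $B_l$ in $m_b$ by $A_l$. The result is a $1$-strongly convex minorant of $m_b$. At $x^*$ its value is at least $f^*-\delta^3/6$ and its gradient has norm at most $\delta^2/2$. Hence $V_b\ge\frac12\|x^b-x^*\|^2-\delta^3$. Taking $a=0$ in (7), we get

$$\|x^b-x^*\|^2+D(0,b)\le2V_0+2\delta^3\le\delta^2.$$

By induction this holds for every $b$. In particular, $P_b\to0$.

**Progress in one pass.** Let $T_b=D(b,\infty)$. By (3) and Lemma 6,

$$\|x^b-x^*\|^2-P_b\le V_b\le\|\nabla f(x^b)\|^2+(\Gamma+1)P_b.\tag{8}$$

Thus $\liminf V_b\ge0$, and (7) implies $T_{b-n}\le2V_b+2P_b$.

Suppose that the matrices in $m_b$ are at most $\beta I$. Expanding $\nabla m_b(x^b)=0$ gives

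$$\|\nabla f(x^b)\|\le\frac1n\sum_{t=b-n}^{b-1}\Big(\|R_{t+n}(x^b-x^t)\|+\tfrac12\|x^b-x^t\|^2\Big)\le2\sqrt{\beta\Gamma P_b}.$$

Consequently,

$$V_b\le6\beta\Gamma P_b,\qquad T_{b-n}\le14\beta\Gamma P_b.\tag{9}$$

Among the matrices stored after $k$ passes, let $\eta_k$ be the least factor with $B_t\preceq\eta_kA_t$, and let $\sigma_k$ be the largest value of $\operatorname{tr}(A_t^{-1}R_t)$. Let $\bar d_k$ be the largest $d_t$ in pass $k+1$. Put $\tau_k=T_{(k-1)n+1}\le\delta^2$ and $\theta=1/(p\kappa)$. Lemma 1, Lemma 6 and (9) give

$$\eta_{k+1}\le(1+\bar d_k)^2\eta_k,\qquad\sigma_{k+1}+p\le(1+\bar d_k)^2\big((1-\theta)\sigma_k+p\big),\tag{10}$$

$$\bar d_k^2\le\kappa\Gamma(\tau_k-\tau_{k+2}),\qquad\tau_{k+1}\le\Big(1-\frac1{14\kappa\Gamma\eta_k}\Big)\tau_k.\tag{11}$$

**Counting good passes.** Call $k$ *good* if $\sigma_k\le p$, in which case $\eta_k\le2p$. If $k$ is not good, then $(1-\theta)\sigma_k+p\le(1-\theta/2)(\sigma_k+p)$. We have $\sigma_0+p\le\eta p$ and $\sum_k\bar d_k^2\le8\kappa^2\Gamma\rho^2$. By (10), the number of indices $k<K$ that are not good is at most

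$$\frac2\theta\Big(\ln\eta+2\sqrt{8\kappa^2\Gamma\rho^2K}\Big).$$

This is at most $K/2$ when $K\ge K_1=\lceil C(p\kappa\ln\eta+\kappa^4\Gamma\rho^2p^2)\rceil$. Therefore

$$\tau_K\le\delta^2e^{-K/(56\kappa\Gamma p)}\qquad(K\ge K_1).\tag{12}$$

Along the good indices, (8) and (9) show that $V_{kn+1}\to0$. Hence (4) gives $V_b\le T_b$. By (8), every iterate of pass $k+1$ has squared error at most $\tau_k$.

**Proof of (a).** Let $m=\lceil28\kappa\Gamma\eta\rceil$, and suppose that $\eta_j\le2\eta$ for $j\le k$. Then $\tau_j\le\delta^2e^{-j/m}$ for $j\le k$. Apply Cauchy–Schwarz to (11) in groups of $m$ indices:

$$\sum_{j\le k}\bar d_j\le\sqrt{2m\kappa\Gamma}\,\delta\sum_{r\ge0}e^{-r/2}\le C\kappa^{3/2}\Gamma\rho\sqrt\eta\le\frac13 .$$

By (10), $\eta_{k+1}\le e^{2/3}\eta<2\eta$. Induction proves (a).

**Proof of (b).** Let $E_k$ be the largest error in pass $k$, and put $\epsilon=1/(100\kappa^2)$. Take $K_2=K_1+\lceil C\kappa\Gamma p\log(p\kappa\ell)\rceil$. By (11) and (12),

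$$\sum_{k\ge K_2}\bar d_k\le\frac\epsilon{10p},\qquad E_k\le\frac{\epsilon\rho}p\quad(k>K_2).$$

Some $k'\in[K_2,2K_2+1]$ is good, and (10) gives

$$\sigma_{k'+m}+p\le e^{\epsilon/(5p)}\big((1-\theta)^mp+p\big).$$

So there is a $k_0$ of the stated size with $\sigma_k\le\epsilon$ and $E_k\le\epsilon\rho/p$ for all $k\ge k_0$.

The rest follows the usual local argument [3, 7]. Since $x^t-x^*=-\bar B_t^{-1}\nabla m_t(x^*)$,

$$E_{k+1}\le\big(\kappa\max\{\sigma_k,\sigma_{k+1}\}+\tfrac12E\big)E,\qquad E=\max\{E_k,E_{k+1}\}.\tag{13}$$

For $k\ge k_0$ this gives $E_{k+1}\le E_k/4$, and so $\bar d_k\le2\sqrt\kappa E_k$. By (10), $\sigma_{k+1}\le(1-\theta)\sigma_k+6p\bar d_k$. As $\theta\le1/2$, it follows that $\sigma_{k_0+m}\le49\sqrt\kappa\,\epsilon(1-\theta)^m$. Substituting into (13) gives $E_{k_0+m+1}\le(1-\theta)^{m+1}E_{k_0+m}$, which proves (b). ∎

## Appendix B. Proof of Theorem 3

Both examples have $f_i(x)=\frac12x^\top H_ix$, so $x^*=0$. We first record tools common to the two.

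**Blocks.** A *block* is a set of coordinates that no $H_i$ and no initial matrix links to the other coordinates. Update (2) preserves blocks. The computation behind (4) holds on each block $J$ without cubic terms, and the potential is nonnegative. Hence

$$\sum_{t\ge0}\|x_J^{t+1}-x_J^t\|_{\bar B_{t+1}}^2\le\kappa\|x_J^0\|^2.\tag{14}$$

**Diagonal components.** Suppose that $H_i$ and its approximation $B$ are diagonal. Call $B_{jj}/(H_i)_{jj}$ the *ratio* of coordinate $j$. An update multiplies all ratios by $1+d_t$ and then *resets* the largest to one.

We choose distinct initial ratios in $[\eta/2,\eta]$. This prescribes any desired order for the first $p$ resets. As long as every $d_t>0$, a reset coordinate has the strictly smallest ratio, so the order repeats. Each period of $p$ passes is a *round*.

**Held coordinates.** Put $K=\exp((\ln p)^{3/2})$. A diagonal component *holds* a coordinate if its ratio there is at least $K$. It continues to hold the coordinate until it resets it. By (14), a held coordinate moves by at most $\sqrt{n\kappa/K}$ per iteration.

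Call a quantity *negligible* if it is $O(p^{-m})$ for every fixed $m$, uniformly in the other parameters. Our runs last at most $np^2$ iterations, so the total motion of held coordinates is negligible.

**Lemma 7** *Let $r_l\ge0$ and $\bar r_t=\sum_{l=t}^{t+n-1}r_l$. Suppose that*

$$v^t+\sum_{l=t}^{t+n-1}r_l(v^t-v^{l-n})=\xi_t\qquad(t\ge t_0).\tag{15}$$

*Then $v^t$ is a convex combination of $\xi_t$ and the preceding $n$ values. Moreover:*

*(i) If the $n$ values before $t_0$ vanish, then $\sum(v^t-v^{t-1})^2\le4\sum\xi_t^2$ over every interval starting at $t_0$.*

*(ii) If those values equal a positive constant and $\xi=0$, then $v^t$ is nonnegative and nonincreasing, and*

$$\frac{\bar r_t}{1+\bar r_t}v^{t-1}\le v^t\le\frac{\bar r_t}{1+\bar r_t}v^{t-n}.$$

**Proof.** The first assertion follows by solving (15) for $v^t$.

For (i), put $g_t(v)=v^2+\sum_{l=t}^{t+n-1}r_l(v-v^{l-n})^2$ and $\Delta_t=v^t-v^{t-1}$. The point $v^t$ minimizes $g_t(v)-2\xi_tv$, so

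$$g_t(v^t)+\Delta_t^2\le g_t(v^{t-1})+2\xi_t\Delta_t .$$

Here $g_t(v^{t-1})$ is zero at $t_0$ and at most $g_{t-1}(v^{t-1})$ afterwards. Sum over $t$ and apply Cauchy–Schwarz.

For (ii), we have $\Delta_{t_0}\le0$. Subtracting consecutive equations gives $(1+\bar r_{t+1})\Delta_{t+1}=r_t(v^t-v^{t-n})$. Monotonicity follows by induction, and the bounds follow from the convex combination. ∎

A one-coordinate block $\{j\}$ obeys (15) with $\xi=0$ and $r_l=(R_l)_{jj}/\sum_i(H_i)_{jj}$. By (ii), **every $d_t$ is positive as long as some such coordinate remains positive**. This will hold in both examples, and justifies the periodic orders inductively.

**The instance.** Take groups $G_0,\dots,G_N$ of $q$ coordinates each, all starting at $h=1/(8q)$. The other coordinates are *idle* and start at zero. Then $\|x^0\|=\rho$.

Both components are diagonal. Component 1 has curvature $\kappa$ on $G_0$ and the odd groups. Component 2 has curvature $\kappa$ on the even groups, including $G_0$. All other curvatures are one. The reset orders are

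$$\begin{aligned}1:&\quad G_0,\ [q\text{ idle}],\ (G_{N-1},G_N),\dots,(G_3,G_4),(G_1,G_2),\ [Nq\text{ idle}];\\2:&\quad G_0,\ G_1,\ [Nq\text{ idle}],\ G_N,(G_{N-2},G_{N-1}),\dots,(G_2,G_3),\ [q\text{ idle}].\end{aligned}$$

**The start.** In the first $q+1$ passes, a group coordinate not yet reset by component 2 has $1+\bar r_t\ge\eta/4$. By Lemma 7 it loses at most one percent of its value. Each coordinate of $G_0$ drops to zero once both components have reset it. Both matrices are therefore multiplied by at least

$$(1+\sqrt\kappa h/2)^q\ge e^{\sqrt\kappa/32}\ge K.\tag{16}$$

**The turns.** A *turn* of component 1 consists of passes $2q+1,\dots,(N+2)q$ of a round. The passes between two such turns form a turn of component 2. Number the turns $1,2,\dots$, and call the component whose turn it is *active* and the other *passive*. We claim that in turn $k\le N/2$:

1. At the start, the active component holds $G_k$ and the passive one holds $G_{k+1},\dots,G_N$. All these coordinates have been held without interruption since the end of pass $q+1$, and so exceed $0.9h$.
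2. Throughout the turn, the passive ratios on $G_k,G_{k-2},\dots$ (positive indices only) are at most two.

For $k=1$, the first assertion follows from (16). After component 2 starts resetting $G_1$, only $G_1$ moves non-negligibly until turn 1 ends. It moves monotonically and has curvature one in component 2. So the subsequent $d_t$ of that component sum to at most $qh+o(1)<\ln2$, which gives the second assertion.

Assume the claim through turn $k$. When the active component resets a coordinate of $G_k,G_{k-2},\dots$, we have $\bar r_t\le1/\kappa$, so that coordinate shrinks by a factor of at least $\kappa$. The drops in $G_k$ multiply the active matrix by at least the amount in (16). This component reset $G_{k+2},\dots,G_N$ before those drops, so it now holds them. The passive component still holds $G_{k+1}$. This proves the first assertion for turn $k+1$.

The active component resets $G_{k+1},G_{k-1},\dots$ only after the drops. Each $G_j$ shrinks by a factor of at least $\kappa$ in turns $j,j+2,\dots$. The entries of $G_1,\dots,G_k$ therefore sum to at most $4qh/\kappa$ after the drops. This component has curvature one on $G_{k+1}$. Through the end of turn $k+1$, its subsequent $d_t$ thus sum to at most

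$$4qh/\sqrt\kappa+qh+o(1)<\ln2 .$$

This proves the second assertion.

For $N/4$ rounds, the last $N/2$ groups stay above $0.9h$. The error is at least $0.9\rho\sqrt{N/(2N+2)}>\rho/2$, and the number of passes is $Np/4\ge\rho p^{3/2}$.

The batch method resets every coordinate within its first $p$ updates. By Lemma 7, each coordinate is zero from the next iterate on. ∎

## Appendix C. Proof of Theorem 4

In a separable problem each coordinate moves monotonically, so the total path length is at most $\rho\sqrt p$. To stall for longer, we use a weak coupling to displace the same coordinates repeatedly. The coupling component is not diagonal, and we control its approximation without tracking its greedy choices.

**Lemma 8** *Let $H=I+F$, where $F$ is symmetric with zero diagonal and $\|F\|\log T\le c$ for some $T\ge2$. Start from $H\preceq B\preceq(1+\zeta)H$, where $0<\zeta\le c$. Apply $T$ greedy updates with target $H$ and correction factors $1+d_k$. If the $d_k\ge0$ sum to at most $\zeta$ over any $p$ or fewer consecutive updates, then $B-H\preceq81\zeta H$ throughout.*

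**Proof.** Let $Q_j=I-e_je_j^\top H$, an $H$-orthogonal projection. We first show that any product of at most $T$ such projections that includes every $j$ halves the squared $H$-norm.

Let $v_k=Q_{j_k}v_{k-1}$ and $\Delta(a,b)=\sum_{a<k\le b}\|v_k-v_{k-1}\|^2$. Then

$$(v_k)_{j_k}=-(Fv_k)_{j_k},\qquad\Delta(0,b)\le\|v_0\|_H^2 .$$

We prove $\|v_b-v_a\|\le2\sqrt{\Delta(a,b)}$ by induction on $b-a$. Suppose that it holds on all subintervals of $[a',b]$. Every subinterval is a union of at most two dyadic intervals per scale, so

$$\Big(\sum_j\max_{a'\le k,l\le b}|(F(v_l-v_k))_j|^2\Big)^{1/2}\le C\|F\|\log T\sqrt{\Delta(a',b)}\le\tfrac1{10}\sqrt{\Delta(a',b)}.\tag{17}$$

If $j$ is selected first at $k$ and last at $l$ in $(a,b]$, then

$$(v_b-v_a)_j=(v_k-v_{k-1})_j-(F(v_l-v_k))_j .$$

Thus (17) with $a'=a+1$ closes the induction. If all coordinates are selected by time $b$, then $(v_b)_j=-(Fv_l)_j$ at the last selection $l$ of $j$. Now (17) gives $\|v_b\|\le\|Fv_0\|+\frac1{10}\|v_0\|_H$, which implies the halving.

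For the lemma, assume inductively that $B\preceq2H$ so far. Write $R=B-H$ and $\hat R=R+dB$. Formula (2) gives

$$\|v\|_{R^+}^2=\min_u\|v+ue_j\|_{\hat B}^2-\min_u\|v+ue_j\|_H^2,$$

and hence

$$\min_u\|v+ue_j\|_{\hat R}^2\le\|v\|_{R^+}^2\le\|Q_jv\|_{\hat R}^2.\tag{18}$$

By Lemma 1, $\sigma^+\le(1-\frac1{2p})(\sigma+2pd)$, so $\sigma\le7p\zeta$ throughout. The same lemma shows that the values $\max_j\hat R_{jj}$ sum to at most $9p\zeta$ over $p$ consecutive updates. One of them is therefore at most $9\zeta$.

The quantity $\min\{\|v\|_R^2:v_j=1\}$ is at most $R_{jj}$. It gains at least $d/2$ in each correction, and by (18) it does not decrease when another coordinate is selected. So every run of updates with $\sum d_k>19\zeta$ selects all coordinates. Indeed, a missed coordinate would have $\hat R_{jj}>9\zeta$ throughout the last $p$ updates of the run.

Going backwards from update $k$, cut the history into runs with sums in $(19\zeta,20\zeta]$ and one remaining run with a smaller sum. Unrolling (18) and using the halving property gives

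$$\|v\|_R^2\le\zeta\|v\|_H^2+2\sum_{l\le k}d_l\|Q_{j_l}\cdots Q_{j_k}v\|_H^2\le81\zeta\|v\|_H^2 .$$

This closes the induction. ∎

**The instance.** Let $q$ be a power of two in $(p/(20n),p/(10n)]$, and set

$$N=\Big\lfloor\frac{\rho^2q}{n^{34}}\Big\rfloor,\quad\alpha=\kappa+n,\quad\chi=\frac{n^{-10}}{\sqrt q},\quad h=n^2\alpha\chi,\quad\zeta=n^{-8}.$$

Then $1\le N<q$ and $h=O(n^{-13})$. Let $U$ consist of $N$ columns $u_1,\dots,u_N$ of a normalized Hadamard matrix of order $q$. These columns are orthonormal, with entries $\pm q^{-1/2}$.

In cyclic order, the components are a *coupler*, $n-2$ *gates*, and a *master*. The coordinates are:

- a starter set $Z$ of size $q$;
- one *witness*, which will carry most of the error;
- $n+2$ *units*, each with *fuel* $w\in\mathbb R^q$ and *cells* $y\in\mathbb R^N$;
- idle coordinates, equal to zero.

Each gate owns one unit, and the master owns the other four, $M_1,\dots,M_4$. The gates and the master are diagonal, with curvature $\kappa$ on the fuel they own and one elsewhere. The coupler is the function

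$$\|x\|^2+n^{-2}\sum_{\text{units}}w^\top Uy .$$

Every unit is a block, and every other coordinate is a block by itself. The diagonal of $\sum_iH_i$ equals $\alpha$ on fuel and $n+1$ on cells.

The *offset* of a unit is $o=w+n^{-2}Uy/\alpha$, so that $n\nabla_wf=\alpha o$. A unit is *loaded* if $\|o+\chi u_k\|\le\chi/100$ for some $k$. It is *empty* if $\|o\|\le n^{-20}\chi$.

Choose distinct sets $S_1,\dots,S_{N+1}$, each containing half of the gates. There are at least $2^{(n-2)/2}\ge p$ such sets. Cell $k$ of every unit has *address* $S_k$. The address of the witness is the set of all gates.

**The schedule.** In a *sweep* of a unit, all diagonal components reset its fuel in the same order during the same $q$ passes. A round has the following slots.

| Slot | Resets |
|---|---|
| 1 | All diagonal components reset $Z$ in the same order. |
| 2 | Each gate resets the witness and the cells whose addresses contain that gate. |
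| 3 | The gates' units are swept in succession. |
| 4 | Each gate resets the remaining cells. |
| 5 | $M_1$ is swept. |
| 6 | The master resets the witness and the cells of all units except $M_1,M_2$. |
| 7 | $M_2$ and then $M_3$ are swept. |
| 8 | The master resets the cells of $M_1,M_2$. |
| 9 | $M_4$ is swept. |

Slots 2, 4, 6 and 8 each last $(n+2)N+1$ passes. The total length is at most $q+5(n+2)q\le p$. Each diagonal component uses idle coordinates for its unassigned passes.

The coupler's initial matrix is exact, except for distinct ratios in $(1,1+\zeta]$ on $Z$. We choose these so that its first $q$ selections agree with those of the other components.

**Step 1: the start.** Define a target state $\bar x$ of the units as follows.

- All cells of the master's units equal $h$.
- Cell $k$ of gate $i$'s unit equals $h$ if $i\notin S_{k+1}$, and zero otherwise.
- The offset is $-\chi u_1$ for $M_1$, $M_2$ and the units of gates outside $S_1$. It is zero for the other units.

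Then $\|\bar x\|=O(\sqrt{nN}\,h)=O(\rho/\sqrt n)$.

Let $q_0=\lceil n^2/\rho^2\rceil<q/2$. Start the first $q_0$ coordinates of $Z$ at $n^{-10}/q_0$ and the rest of $Z$ at zero. Start the units at a vector $v$ with $\|v\|\le2\|\bar x\|$. Give the witness the positive value that makes $\|x^0\|=\rho$. This value is $(1-o(1))\rho$.

Until the master resets a coordinate of a block $J$, we have $\bar B_t\succeq\frac\eta{2n}I$ on $J$. By (14), the path length of $J$ during that part of the first $q_0+1$ passes is at most

$$\sqrt{2n^2(q_0+1)\kappa/\eta}\,\|x_J^0\|\le3n^{-16}\|x_J^0\|.$$

Each nonzero coordinate of $Z$ thus keeps at least half its value until all components have reset it, and then drops to zero. These drops multiply the master's matrix by at least

$$\big(1+n^2/(2q_0)\big)^{q_0}\ge e^{n^2/4}\ge K.$$

The master then holds all units and the witness.

Let $\Phi(v)$ be the state of the units at the end of slot 1. The selections in this slot do not depend on $v$, so $\Phi$ is continuous. The preceding estimates and (14) give $\|\Phi(v)-v\|\le\|v\|/2$. By Brouwer's theorem, $v\mapsto\bar x+v-\Phi(v)$ has a fixed point in the ball of radius $2\|\bar x\|$. We start from that point, so $\Phi(v)=\bar x$.

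The path length in this slot is $O(n^{-10})$, and $Z$ stays at zero afterwards.

**Step 2: the induction.** We prove the following through round $N$.

- **(I1)** The path length $\sum\|x^{t+1}-x^t\|$ within each round is at most $\zeta$, and the witness is at least $0.9\rho$.
- **(I2)** When its sweep in round $k$ begins, a unit is empty if it belongs to a gate in $S_k$, and loaded otherwise. Every loaded unit *fires*: during the first half of its sweep, its owner's corrections multiply to at least $K$.

The induction is on the iteration. The matrices determining $x^t$ are formed before iteration $t$, and the upper bounds below hold on initial parts of the intervals considered. We may therefore assume (I1) and (I2) for the past.

By (I1), the prescribed orders are followed. Lemma 8, applied to half the coupler's Hessian with $T=p^2$ and $O(\zeta)$ in place of $\zeta$, shows that the coupler's error matrix has norm $O(\zeta)$.

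By (I2), the master holds all cells and the witness through slot 5 of each round, apart from the start treated in Step 1. In round $k$, every address other than $S_k$ contains a gate outside $S_k$. That gate resets the coordinates with this address in slot 2 and fires in slot 3. It then holds them for the rest of the round.

Consequently, all unit coordinates and the witness are held except during two kinds of intervals:

- A *sweep interval* frees only a unit's fuel. It runs from the start of the unit's sweep to the middle of the next sweep of a master unit.
- A *release interval* in round $k$ frees only cell $k$ of a unit. It runs from the master's reset of that cell to the middle of the next sweep of a master unit.

The table shows that, for each unit, these intervals alternate and are separated by more than one pass.

**Step 3: a sweep interval.** Let $o$ and $y$ be the offset and cells at the start of the interval, so $\|o\|\le2\chi$. Put $v^t=w^t+n^{-2}Uy/\alpha$.

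For each fuel coordinate $j$, the equation $\nabla m_t(x^t)=0$ has the form (15). Take $r_l=(R_l)_{jj}/\alpha$ for diagonal components and $r_l=0$ for the coupler, whose error term goes into $\xi_t$. That error matrix is block diagonal with norm at most one, and the cells are held. Thus

$$\|\xi_t\|\le\frac1\kappa\sum_{l=t-n+1}^t\|w^l-w^{l-1}\|+\text{negligible}.\tag{19}$$

Let $t_j$ be the first iteration after the pass in which $j$ is reset. The master comes last in a pass, so it holds $j$ until then. The coefficients $r_l$ vanish for $t_j\le l<t_j+n$, so values before $t_j$ do not enter the later recursion. Hence

$$v_j^t=o_j\mathbf 1_{\{t<t_j\}}+\omega_j^t+\text{negligible},\tag{20}$$

where $\omega_j^t$ is zero before $t_j$ and solves (15) from then on.

Let $\Xi^2=\sum\|\xi_t\|^2$ and $W^2=\sum\|w^t-w^{t-1}\|^2$ over the interval. Up to negligible terms, Lemma 7 and (20) give $W\le\|o\|+2\Xi$, while (19) gives $\Xi\le nW/\kappa$. Therefore $\Xi=O(n^{-23}\chi)$. Lemma 7 also gives

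$$\sum_j\max_t|\omega_j^t|^2\le\Xi^2,\qquad\sum_t\|\omega^t-\omega^{t-1}\|\le2\sqrt{np}\,\Xi=O(n^{-32}).\tag{21}$$

So the interval ends with an offset of norm $O(n^{-23}\chi)$. The path length of the fuel is at most $\sqrt q\|o\|+O(n^{-32})$. This is $O(n^{-10})$ in general, and $O(n^{-30})$ for an empty unit.

Suppose that the unit is loaded. In the pass beginning at $t_j$, its owner sees a displacement of $-o_j+\omega_j^t$ in coordinate $j$, up to a negligible term. By (21), the absolute values of these displacements sum to at least $\sqrt q\chi/5$ over the first $q/4$ coordinates. Each is at most $\kappa^{-1/2}$. The logarithms of the owner's correction factors therefore sum to at least

$$\sqrt{\kappa q}\,\chi/10=n^2/10\ge\ln K.$$

Thus the unit fires.

**Step 4: a release interval.** We first check that every gate has ratio $1+O(\zeta)$ on cell $k$ when the master resets it in round $k$. Since the gate's own reset of this cell, its $d_t$ have summed to at most $\zeta$ plus $\sqrt\kappa=n^{12}$ times the path length of its fuel.

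- A gate in $S_k$ reset the cell in slot 2 and had an empty unit in slot 3. Its fuel has since traveled $O(n^{-30})$.
- A gate outside $S_k$ reset the cell in slot 4, after all the jumps in (20). By (21), its fuel has since traveled $O(n^{-32})$.

Both cases give the stated ratio.

During the release interval, the unit's fuel and its other cells are held. Evaluate $y^*=-n^{-2}u_k^\top w/(n+1)$ at the start of the interval. The definition of the offset gives $|y^*|\le|y_k|/\kappa+\|o\|$. Here $\|o\|=O(n^{-23}\chi)$, by Step 3 or by the choice of $\bar x$.

The difference $y_k^t-y^*$ obeys (15) with $r_l=(R_l)_{jj}/(n+1)$, where $j$ is the coordinate of this cell. The forcing is negligible, and the history is constant up to negligible terms. At the first iteration, $\bar r_t=O(\zeta)$. By linearity and Lemma 7, up to a negligible error, this difference is immediately multiplied by $O(\zeta)$ and then decreases monotonically in absolute value.

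The path length of the cell is thus $O(h)$. If its value in $\bar x$ was $h$, the offset becomes $-\chi u_k$ up to an error of norm $O(\zeta\chi)$, and the unit is loaded. If that value was zero, the offset remains $O(n^{-23}\chi)$, and the unit is empty.

**Step 5: conclusion.** Slot 6 loads $M_3$ and $M_4$ for the current round. It also loads, for the next round, the units of exactly those gates outside $S_{k+1}$. Slot 8 loads $M_1$ and $M_2$ for the next round. Together with Steps 1 and 3, this proves (I2).

Each round meets $O(n)$ sweep and release intervals. Its path length is therefore $O(n\cdot n^{-10}+nh)<\zeta$. The witness has been held since Step 1, so (I1) holds as well.

The error is thus at least $0.9\rho$ for $N$ rounds, that is, for

$$Np\ge\frac{\rho^2p^2}{40n^{35}}\ge\frac{\rho^2p^2}{n^{36}}$$

passes. ∎
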